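\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Enc}{\mathrm{Enc}}
\newcommand{\Rot}{\mathrm{Rot}}
\newcommand{\Rec}{\mathrm{Rec}}
\newcommand{\Score}{\mathrm{Score}}
\newcommand{\Haar}{\mathrm{Haar}}
\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\tr}{tr}

\title{Secret Rotation Is an Optimal Learnable Encryption}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In learnable encryption, a data provider encrypts each record with a secret key so that another party can train on the ciphertexts without recovering the records. Wu, Du and Yuan proposed to map the data to Gaussian features with a flow model and then rotate the features secretly. We determine, up to constant factors, how many records \emph{any} scheme can protect from their adversary, who is computationally unbounded and knows the data distribution. Suppose that halfspaces in dimension $m$ can be learned to small constant error from $N=\mathrm{poly}(m)$ ciphertexts. Then, whatever the key length, there are data distributions on which the records can be reconstructed without any known plaintext--ciphertext pair. This takes $O(N/\delta)$ ciphertexts if the flow has total variation error $\delta$, and $O(mN/\varepsilon)$ if it has KL error $\varepsilon$. Even for a perfect flow, $O(mN)$ ciphertexts with binary labels suffice. Secret rotations match all three bounds.
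\end{abstract}

\section{Introduction}

The party that owns a data set is often not the party that can train a model on it. Cryptographic protocols let the two cooperate, but at a large computational cost. A much cheaper plan is to encrypt every record once, in a way that keeps the data learnable, and to let an ML factory train on the ciphertexts as if they were ordinary data. Such an encryption cannot hide everything. One hopes that it at least prevents reconstruction of the records.

Wu, Du and Yuan~\cite{wdy} pose this problem for a \emph{strong adversary}, who sees the ciphertexts, knows the data distribution and has unlimited computing power. They ask for three properties.
\begin{itemize}
\item \textbf{Security:} the strong adversary cannot recover the records.
\item \textbf{Integrity:} models can still be trained on the ciphertexts.
\item \textbf{Specificity:} those models are useless on unencrypted inputs.
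\end{itemize}
Their scheme uses a flow model to turn a record into a nearly Gaussian vector in $\R^m$, and multiplies that vector by a secret orthogonal matrix. They prove that $n$ ciphertexts give an advantage of at most $n\delta$ in guessing the matrix, where $\delta$ is the total variation error of the flow. This says nothing once $n>1/\delta$. It also leaves the main design question open. A rotation is linear and has only about $m^2/2$ parameters. Could a nonlinear, randomized scheme with a much longer key be equally learnable and protect many more records, perhaps arbitrarily many?

We show that it could not. Suppose that halfspaces can be learned from $N$ ciphertexts. Then the largest number of records that a scheme can protect has order
\[
\frac{N}{\delta}\ \text{ for total variation error }\delta,\qquad
\frac{mN}{\varepsilon}\ \text{ for KL error }\varepsilon,\qquad
mN\ \text{ for a perfect flow with binary labels.}
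\]
The upper bounds hold for every scheme that encrypts records one at a time without looking at their labels. Nothing is assumed about the form of the key or of the ciphertexts. The lower bounds are all attained by one scheme, which chooses among $\Theta(N/m)$ secret rotations. In particular, a single rotation is optimal among the schemes that preserve the sample complexity of halfspaces up to a constant factor. To protect $R$ times as many records, one must accept that learning takes about $R$ times as many samples.

The attacks rest on a simple observation. By running the learner on all $2^N$ labelings of $N$ ciphertexts, the adversary obtains a list of $2^{O(mN)}$ candidate decoders, one of which is nearly correct. So a learnable scheme has an effective key of $O(mN)$ bits. The difficulty is to recognize a correct candidate. The others are arbitrary functions, and the scheme may include decoys that make their outputs look like real data. We show that a small random defect in the flow, or a random labeling rule of constant degree, exposes all the wrong candidates at once.

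Section~\ref{sec:main} states and proves the main theorem. Section~\ref{sec:app} gives applications, including a dimension-free bound on what a rotation leaks about each record.

\section{Related Work}

The number of ciphertexts at which an unbounded adversary can decrypt is Shannon's \emph{unicity distance}~\cite{shannon}. For a random cipher it is the key entropy divided by the redundancy of the source. Our result has the same form, with $mN$ in place of the key entropy, but it applies to all learnable schemes.

Rotation was used to perturb data well before~\cite{wdy}, for example by Chen and Liu~\cite{chenliu}. Liu, Giannella and Kargupta~\cite{lgk} attacked it using known inputs or a reference sample. Other learnable encodings include InstaHide~\cite{instahide}, NeuraCrypt~\cite{neuracrypt} and PEOPL~\cite{peopl}. The last of these papers studies attacks by distribution matching, and notes the danger of an overlap between private and public data. Maeng et al.~\cite{maeng} and Hwang et al.~\cite{hwang} bound the invertibility of given encoders. Segalini et al.~\cite{decoy} combine Gaussianization with a secret rotation and prove reconstruction bounds under ideal Gaussian encoding.

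The closest general impossibility results are those of Carlini et al.~\cite{carlini}. They give \emph{distinguishing} attacks on all useful unkeyed encodings, and point out that their theorems do not exclude security against reconstruction. These attacks extend to keyed schemes if the adversary has an encryption oracle~\cite{neuraattack}. The paper~\cite{neuraattack} also breaks NeuraCrypt when the adversary holds all the plaintexts. In a reply printed there, the designers stress that their intended adversary knows only the data distribution. Xiao, Suh and Devadas~\cite{xsd} rule out worst-case cryptographic security for learnable transformations, and prove guarantees against reconstruction for particular noisy constructions. We know of no earlier reconstruction attack that applies to all keyed learnable schemes without known pairs, and of no earlier proof that some scheme is optimal among them.

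We borrow two ideas. Using independent balanced concepts as a signature of a record comes from~\cite{carlini}. Building a finite list by running a learner on all labelings of a sample is a technique from learning theory; see Hopkins et al.~\cite{hopkins}. Our security bounds use standard information-theoretic tools, and Section~\ref{sec:supervised} uses an inequality of Barthe et al.~\cite{bclm}.

\section{Preliminaries}

Throughout, $m\ge3$, $\gamma=\mathcal N(0,I_m)$, and $\Haar$ is the uniform measure on an orthogonal group. The letters $C$ and $c$ denote positive absolute constants that may change from one occurrence to the next. All spaces are standard Borel and all maps are measurable.

\subsection{Divergences}

We write $d_{\mathrm{TV}}$ for total variation distance, $\KL$ for relative entropy and $I$ for mutual information, the last two in nats. We use four standard facts.
\begin{itemize}
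\item[(F1)] $\E_PF\le \KL(P\|Q)+\ln\E_Qe^F$ (Donsker--Varadhan).
\item[(F2)] $I(V;W)\le \E\,\KL(P_{W|V}\|Q)$ for every fixed distribution $Q$.
\item[(F3)] Any distribution $G$ on $\R^m$ has a coupling $x\sim G$, $x'\sim\gamma$ with $\E\|x-x'\|^2\le2\KL(G\|\gamma)$ (Talagrand~\cite{talagrand}).
\item[(F4)] If $\E e^{\lambda M_j}\le e^{\lambda^2v/2}$ for all $\lambda>0$ and $j\le J$, then $\E\max_jM_j\le\sqrt{2v\ln J}$.
\end{itemize}

\subsection{Flow model}

A flow model is a bijection from the input space to $\R^m$, trained so that its outputs are close to Gaussian. We treat it as fixed and public, and work directly with its outputs, the features. A record is a feature vector $x$, possibly with a label $y$. Records are drawn i.i.d.\ from a distribution $P$ whose feature marginal is $G$.

We consider three families $\mathcal P$ of distributions. To each we attach a number $\alpha$, called its \emph{redundancy}.
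\begin{center}
\begin{tabular}{llll}
\toprule
Family & Features & Labels & Redundancy $\alpha$\\
\midrule
$\mathcal P_{\mathrm{TV}}(\delta)$ & $d_{\mathrm{TV}}(G,\gamma)\le\delta$ & none & $\delta$\\
$\mathcal P_{\mathrm{KL}}(\varepsilon)$ & $\KL(G\|\gamma)\le\varepsilon$ & none & $\varepsilon/m$\\
$\mathcal P_{\mathrm{lab}}$ & $G=\gamma$ & arbitrary, binary & $1/m$\\
\bottomrule
\end{tabular}
\end{center}
The quantity $\varepsilon/m$ is the excess negative log-likelihood of the flow per dimension, which is what training minimizes.

\subsection{Encryption schemes}

\begin{definition}[Scheme]
A scheme consists of a random key $K$, independent of the records, and a randomized map $x\mapsto\Enc_K(x)$ into an arbitrary space. All records are encrypted with the same key and with fresh coins. Labels, if any, are sent in the clear.
\end{definition}

The map does not see the label, because it must also encrypt the test points whose labels are to be predicted.

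\begin{definition}[Integrity]
Let $\mathcal C$ be a set of $\pm1$-valued functions and $\mu$ a distribution on their domain. A scheme has $(N,\eta)$-integrity for $\mathcal C$ under $\mu$ if some learner, which is not given $K$, has the following property. For every $f\in\mathcal C$, on input $(\Enc_K(x_i),f(x_i))_{i\le N}$ it outputs a $\pm1$-valued predictor $h$ with
\[
\Prb[h(\Enc_K(x))\ne f(x)]\le\eta .
\]
Here $x,x_1,\dots,x_N$ are i.i.d.\ from $\mu$, and the probability is over all the randomness. By default, $\mu=\gamma$ and $\mathcal C$ is the set of halfspaces $x\mapsto\sign\langle w,x\rangle$, $w\neq0$.
\end{definition}

\begin{definition}[Rotation scheme]
The key of $\Rot_R$ consists of independent uniform orthogonal $m\times m$ matrices $A_1,\dots,A_R$. To encrypt $x$, draw $j$ uniformly from $\{1,\dots,R\}$ and output $(j,A_jx)$.
\end{definition}

For $R=1$ this is Algorithm~1 of~\cite{wdy}, written in feature space.

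\subsection{Adversary and reconstruction}

As in~\cite{wdy}, the adversary is computationally unbounded and knows the scheme and $P$. Its \emph{view} consists of the ciphertexts $z_i=\Enc_K(x_i)$, $i\le n$, and their labels if there are any. It has no encryption oracle and is given no plaintext--ciphertext pairs. Write $u_i=x_i/\|x_i\|$, with $u_i=0$ if $x_i=0$.

\begin{definition}[Reconstruction score]
The reconstruction score is the best achievable average cosine similarity,
\[
\Rec_n(\Enc,P)=\sup\ \E\,\frac1n\sum_{i=1}^n\langle\hat u_i,u_i\rangle ,
\]
where the supremum is over unit vectors $\hat u_1,\dots,\hat u_n$ computed from the view.
\end{definition}

Gaussian vectors have norm close to $\sqrt m$, so recovering their directions amounts to recovering them. By symmetry, $\Rec_n=\E\|\E[u_1\mid\text{view}]\|$. Hence $\Rec_n$ is nondecreasing in $n$. The \emph{unicity distance} of a scheme on $\mathcal P$ is the least $n$ such that $\Rec_n(\Enc,P)\ge1/2$ for some $P\in\mathcal P$.

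\section{Main Theorem}\label{sec:main}

We state the theorem first. Its simpler half, on rotations, is proved in Section~\ref{sec:rot}. The attacks on general schemes occupy Sections~\ref{sec:list}--\ref{sec:finish}.

\begin{theorem}[Main Theorem]\label{thm:main}
Fix an integer $p\ge1$ and $\eta\in(0,1/2)$, and let $m$ be sufficiently large in terms of $p$ and $\eta$. Let $m/\eta\le N\le m^p$. Let $\mathcal P$ be any of the three families, with redundancy $m^{-p}\le\alpha\le1/2$.
\begin{itemize}
\item[(a)] For every scheme with $(N,\eta)$-integrity there is $P\in\mathcal P$ such that
\[
\Rec_n(\Enc,P)\ge1-Cp\eta\qquad\text{for all } n\ge\frac{C}{\eta^5}\cdot\frac N\alpha .
\]
\item[(b)] For $R=\lfloor\eta N/m\rfloor$, the scheme $\Rot_R$ has $(N,\eta)$-integrity, and
\[
\Rec_n(\Rot_R,P)\le C\sqrt{\alpha+\frac{\alpha n}{\eta N}}\qquad\text{for all } P\in\mathcal P\text{ and all } n .
\]
\end{itemize}
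\end{theorem}

The threshold $N/\alpha$ is the ratio of two quantities. The effective key has about $mN$ bits, and each ciphertext reveals up to about $m\alpha$ of them. When $\alpha$ is small, the rotation allows almost no reconstruction well below the threshold. Well above it, every scheme allows almost complete reconstruction. This gives the optimal unicity distance.

\begin{corollary}
If in addition $\eta\le c/p$ and $\alpha\le c$, then the largest unicity distance of a scheme with $(N,\eta)$-integrity is
\[
\Theta(N/\delta)\ \text{ on }\mathcal P_{\mathrm{TV}}(\delta),\qquad
\Theta(mN/\varepsilon)\ \text{ on }\mathcal P_{\mathrm{KL}}(\varepsilon),\qquad
\Theta(mN)\ \text{ on }\mathcal P_{\mathrm{lab}},
\]
with constants depending only on $\eta$. The scheme $\Rot_R$ attains all three orders.
\end{corollary}

For a single rotation, the three orders are $m/\delta$, $m^2/\varepsilon$ and $m^2$.

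\subsection{Proof for the rotation}\label{sec:rot}

Integrity follows from the classical leave-one-out bound~\cite{vapnik}.

\begin{lemma}\label{lem:integrity}
$\Rot_R$ has $(N,mR/(N+1))$-integrity.
\end{lemma}

\begin{proof}
For each index $j$, the learner finds the vector $w$ of least norm satisfying $y_i\langle w,A_jx_i\rangle\ge1$ for all examples with that index. By the optimality conditions and Carath\'eodory's theorem, $w$ is a nonnegative combination of at most $m$ tight constraint vectors. Deleting any other example leaves $w$ unchanged. By exchangeability, the error after training on $t$ examples is at most $m/(t+1)$. The number of examples sharing the index of the test point is $t\sim\mathrm{Bin}(N,1/R)$, and $\E[1/(t+1)]\le R/(N+1)$.
\end{proof}

For security, we bound the information that the view carries about the key. We then show that little information keeps the posterior mean of the key small.

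\begin{lemma}\label{lem:info}
Let $(x_i,y_i)_{i\le t}$ be i.i.d., with feature marginal $G$ and labels taking at most $L$ values. For any random orthogonal matrix $A$ independent of them,
\[
I\big(A;(Ax_i,y_i)_{i\le t}\big)\le t\,\big(\KL(G\|\gamma)+\ln L\big).
\]
\end{lemma}

\begin{proof}
Apply (F2) with $Q=(\gamma\otimes P_y)^t$, where $P_y$ is the law of the label. Since $\gamma$ is invariant under $A$, each record contributes $\KL(P\|\gamma\otimes P_y)=\KL(G\|\gamma)+I(x;y)$.
\end{proof}

\begin{lemma}\label{lem:mean}
Every distribution $\nu$ on the orthogonal group $O(\ell)$ satisfies $\|\E_\nu A\|_F^2\le 6\,\KL(\nu\|\Haar)/\ell$.
\end{lemma}

\begin{proof}
Let $Z=AH$ be the polar decomposition of an $\ell\times\ell$ standard Gaussian matrix. Then $A\sim\Haar$ is independent of $H$, and $\E H=\theta I$ for some $\theta>0$. We have $\E\tr H^2=\ell^2$ and $\E\tr H^4=\ell^2(2\ell+1)\le3\ell^3$. H\"older's inequality gives $(\E\tr H^2)^3\le(\E\tr H)^2\,\E\tr H^4$, so $\theta^2\ge\ell/3$. Since $\E[Z\mid A]=\theta A$, Jensen's inequality yields, for every matrix $M$,
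\[
\E_{\Haar}e^{\langle M,A\rangle}\le\E e^{\langle M,Z\rangle/\theta}\le e^{3\|M\|_F^2/(2\ell)} .
\]
Now apply (F1) to $F(A)=\langle M,A\rangle$ with $M=(\ell/3)\E_\nu A$.
\end{proof}

The next theorem handles both kinds of flow error and the labels together. Unlabeled data correspond to $L=1$.

\begin{theorem}\label{thm:rot}
Suppose $G=(1-\delta)G_0+\delta G_1$, where $\KL(G_0\|\gamma)\le\varepsilon$ and $G_1$ is arbitrary. Suppose the labels take at most $L$ values, and put $\beta=\delta+(\varepsilon+\ln L)/m$. Then
\[
\Rec_n(\Rot_R,P)\le C\sqrt{\beta\Big(1+\frac n{Rm}\Big)} .
\]
\end{theorem}

\begin{proof}
First let $R=1$, with key $A$. Enlarge the view by telling the adversary which records came from $G_1$, together with their plaintexts. These span a subspace of some dimension $T$, with $\E T\le\delta n$. Condition on which records these are, and on their plaintexts, ciphertexts and labels. Then $A$ is known on the subspace and is a uniform isometry between two known spaces of dimension $m-T$. The other records are i.i.d.\ with feature marginal $G_0$, and are independent of $A$.

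Let $\bar A$ be the mean of $A$ given the whole enlarged view. If $T\le m/2$, Lemmas~\ref{lem:info} and~\ref{lem:mean} bound the conditional expectation of $\|\bar A\|_F^2$ by $T+12n(\varepsilon+\ln L)/m$. If $T>m/2$, then $\|\bar A\|_F^2\le m\le2T$. Therefore
\begin{equation}\label{eq:abar}
\E\|\bar A\|_F^2\le12n\beta .
\end{equation}
The vector $Au_i$ is determined by the view, so the posterior mean of $u_i$ is $\bar A^\top Au_i$.

Next, couple the records with i.i.d.\ vectors $x_i'\sim\gamma$. Use (F3) for records from $G_0$ and the independent coupling for the others. Put $u_i'=x_i'/\|x_i'\|$. We have $\|u_i-u_i'\|\le2\|x_i-x_i'\|/\|x_i'\|$ and $\E\|x_i'\|^{-2}=1/(m-2)$. By Cauchy--Schwarz,
\[
\E\|u_i-u_i'\|\le2\delta+2\sqrt{2\varepsilon/(m-2)}\le C\sqrt\beta .
\]
Let $X'$ and $U'$ be the matrices with columns $x_i'$ and $u_i'$. Then $\E[X'\mid U']=(\E\|x_1'\|)\,U'$, and $\E\|x_1'\|\ge c\sqrt m$. Jensen's inequality and the standard bound $\E\|X'\|_{\op}^2\le C(m+n)$ give $\E\|U'\|_{\op}^2\le C(1+n/m)$. Using $\|\bar A\|_{\op}\le1$, and then Cauchy--Schwarz with~\eqref{eq:abar}, we get
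\[
\Rec_n\le\E\frac1n\sum_i\|\bar A^\top Au_i\|
\le\frac{\E\big[\|\bar A\|_F\|U'\|_{\op}\big]}{\sqrt n}+C\sqrt\beta
\le C\sqrt{\beta(1+n/m)} .
\]

For general $R$, condition on the indices. The $R$ groups of records are then independent instances of the case $R=1$. The group containing the first record has expected size at most $1+n/R$, and Jensen's inequality finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Integrity is Lemma~\ref{lem:integrity}. Since $Rm\ge\eta N/2$, it remains to apply Theorem~\ref{thm:rot} with $\beta\le C\alpha$. This is immediate for $\mathcal P_{\mathrm{KL}}$ and $\mathcal P_{\mathrm{lab}}$. For $\mathcal P_{\mathrm{TV}}$, let $\delta'=d_{\mathrm{TV}}(G,\gamma)\le1/2$ and $G_0=\min(G,\gamma)/(1-\delta')$. Then $G=(1-\delta')G_0+\delta'G_1$ for some $G_1$, and $\KL(G_0\|\gamma)\le-\ln(1-\delta')\le2\delta'$.
\end{proof}

\subsection{From a learner to a list of decoders}\label{sec:list}

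The attacks need neither Gaussian data nor halfspaces. They use only the following structure.

\begin{definition}[Signature]
Let $\mu$ be a distribution and $k=rm$ for an integer $r\ge1$. A signature is a map $S=(f_1,\dots,f_k)$ into $\{\pm1\}^k$ whose coordinates split into $r$ blocks, each uniform on $\{\pm1\}^m$ under $\mu$. Different blocks may be dependent.
\end{definition}

For example, the signs of a Gaussian vector in $r$ orthonormal bases form a signature. For $s,s'\in\{\pm1\}^k$, write $s\cdot s'=\langle s,s'\rangle/k$. The normalized Hamming distance is $d_H(s,s')=(1-s\cdot s')/2$. By Jensen's inequality over the blocks, $\E e^{\lambda\,S(x)\cdot s}\le e^{\lambda^2/(2m)}$. So for every fixed $s$,
\begin{equation}\label{eq:tail}
\Prb_{x\sim\mu}\big[|S(x)\cdot s|>\kappa\big]\le2e^{-m\kappa^2/2}.
\end{equation}

Until the end of Section~\ref{sec:label}, fix a signature and a scheme with $(N,\eta)$-integrity for $\{f_1,\dots,f_k\}$ under $\mu$. If an adversary outputs $\hat s_1,\dots,\hat s_n$, its \emph{signature error} is $\E\frac1n\sum_id_H(\hat s_i,S(x_i))$.

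Call the first $N$ records \emph{seeds} and the others \emph{targets}. Both attacks have the following form, and differ only in the score.
\begin{enumerate}
\item Draw the learner's coins. Run it on the seed ciphertexts with each of the $2^N$ labelings, replacing any failed run by a constant predictor. Let $\mathcal H$ be the set of outputs.
\item Form the list $\mathcal L=\mathcal H^k$. Regard $D=(h_1,\dots,h_k)\in\mathcal L$ as a decoder from ciphertexts to $\{\pm1\}^k$. There are at most $2^{kN}$ decoders.
\item Choose $\hat D\in\mathcal L$ with the largest score, and output $\hat s_i=\hat D(z_i)$.
\end{enumerate}
Put $t_i(D)=S(x_i)\cdot D(z_i)$. Let $D^*$ be the decoder whose $a$-th coordinate comes from labeling the seeds by $f_a$. When the records are i.i.d.\ from $\mu$, integrity gives
\begin{equation}\label{eq:good}
\E[1-t_i(D^*)]\le2\eta\qquad\text{for every target }i .
\end{equation}

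A wrong decoder could score well by making one ciphertext resemble the plaintext of another record. The key lemma says that no decoder in the list does this for many records. The bound does not grow with the number of records.

\begin{lemma}[Few false matches]\label{lem:false}
Let $(s_j,z_j)_{j\le T}$ be independent pairs, where each $s_j$ has the law of $S(x)$ under $\mu$. Assume $T\ge2$ and $2T^2\le e^{m\kappa^2/4}$. Let $\mathcal L$ be a fixed set of at most $2^{kN}$ decoders. Call $j$ \emph{bad for $D$} if $|s_j\cdot D(z_i)|>\kappa$ for some $i\ne j$. Let $b$ be the maximum over $D\in\mathcal L$ of the number of bad indices. Then
\[
\E b\le24rN/\kappa^2 .
\]
\end{lemma}

\begin{proof}
Take a decoder with $b$ bad indices, and choose a witness $\pi(j)\ne j$ for each of them. In the graph with edges $\{j,\pi(j)\}$, every subgraph has at most as many edges as vertices. So every subgraph has a vertex of degree at most two, and the graph is $3$-colorable. Hence for every $q\le\lceil b/3\rceil$ there is a set $J$ of $q$ bad indices with $\pi(J)\cap J=\emptyset$.

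Now fix $D$, a set $J$ of size $q$ and a map $\pi$ from $J$ to its complement. Condition on the pairs outside $J$. The events $|s_j\cdot D(z_{\pi(j)})|>\kappa$, $j\in J$, are then independent, and~\eqref{eq:tail} applies to each. Put $\theta=m\kappa^2/4$. A union bound over $D$, $J$ and $\pi$ gives
\[
\Prb\big[\lceil b/3\rceil\ge q\big]\le2^{kN}\big(2T^2e^{-2\theta}\big)^q\le2^{kN}e^{-q\theta}.
\]
Therefore
\[
\E b\le3\int_0^\infty\min\{1,2^{kN}e^{-v\theta}\}\,dv=\frac{3(kN\ln2+1)}{\theta}\le\frac{24rN}{\kappa^2}.\qedhere
\]
\end{proof}

We always apply this lemma conditionally on the key, the seeds, their ciphertexts and the learner's coins. This fixes $\mathcal L$ and leaves the target pairs $(S(x_i),z_i)$ independent.

\subsection{Proof of the imperfect-flow case}\label{sec:flow}

We give the data a little extra mass on a large random pool of signatures. The adversary knows the pool, because it knows the distribution. It is not told which records come from the pool or which entries they use. A correct decoder should hit about $\delta n$ distinct entries. By Lemma~\ref{lem:false}, false hits account for only $O(N)$ entries when $r$ and $\kappa$ are constant.

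Formally, draw $q_1,\dots,q_M$ independently from the law of $S(x)$ under $\mu$, and define
\begin{equation}\label{eq:pool}
G=(1-\delta)\mu+\frac\delta M\sum_{j=1}^M\mu(\,\cdot\mid S=q_j).
\end{equation}
Clearly $d_{\mathrm{TV}}(G,\mu)\le\delta$, and the average of $G$ over the pool is $\mu$. By convexity of relative entropy,
\begin{equation}\label{eq:poolkl}
\E\,\KL(G\|\mu)\le\delta\,\E\ln\frac1{\mu(S=q_1)}\le\delta k\ln2 .
\end{equation}

\begin{theorem}\label{thm:flow}
Let $\delta,\xi\in(0,1)$, and suppose that
\[
n\ge\frac{CrN}{\xi^3\delta},\qquad M\ge\frac{6n^2}{\xi},\qquad 8M^2\le e^{m\xi^2/144}.
\]
There is an adversary who, given the pool and $n$ unlabeled ciphertexts of records from $G$, has signature error at most $\eta+\xi$ on average over the pool.
\end{theorem}

Thus the adversary, with no labels at all, is essentially as accurate as the learner is with labels. This is true even for a weak learner, with $\eta$ close to $1/2$.

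\begin{proof}
Let $\kappa=\xi/6$ and $\phi(t)=t\,\mathbf 1\{|t|>\kappa\}$. For a pool entry $j$, let $v_j(D)$ be a number of largest absolute value among $q_j\cdot D(z_i)$, $i>N$. Define
\[
\Score(D)=\sum_{j=1}^M\phi(v_j(D)).
\]

\textbf{Step 1: removing collisions.}
To sample record $i$, draw $B_i\sim\mathrm{Bernoulli}(\delta)$ and a uniform index $J_i\le M$. Draw $x_i$ from $\mu(\cdot\mid S=q_{J_i})$ if $B_i=1$, and from $\mu$ otherwise. If $B_i=1$, say that record $i$ \emph{owns} entry $J_i$.

The indices $J_1,\dots,J_n$ are distinct except with probability at most $n^2/M$. For the rest of the proof, condition on distinct values of these indices. The pool is still random. So the records are i.i.d.\ from $\mu$, and the $B_i$ are i.i.d.\ and independent of the records and ciphertexts. An owned entry equals the signature of its owner. The unowned entries are further independent copies of $S(x)$. In particular, \eqref{eq:good} holds.

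\textbf{Step 2: the score counts true matches.}
Condition also on the $B_i$. Apply Lemma~\ref{lem:false} to the target pairs together with the unowned entries, pairing each of the latter with a fixed dummy ciphertext. There are at most $n+M\le2M$ pairs, so the hypothesis holds.

Fix $D$. An unowned entry that is not bad contributes $0$ to the score. An entry owned by a target $i$ that is not bad contributes exactly $\phi(t_i(D))$. At most $b+N$ entries remain, counting those owned by seeds. Since $|\phi(t)-t|\le\kappa$, we have for all $D\in\mathcal L$
\begin{equation}\label{eq:scoreA}
\Big|\Score(D)-\sum_{i>N}B_it_i(D)\Big|\le2b+2N+\kappa\sum_{i>N}B_i .
\end{equation}

\textbf{Step 3: the owners are representative.}
A union bound over $\mathcal L$ would lose a factor $k$ here, so we use the product structure of the list:
\[
\max_{D\in\mathcal L}\Big|\sum_{i>N}(B_i-\delta)t_i(D)\Big|
\le\frac1k\sum_{a=1}^k\max_{h\in\mathcal H}\Big|\sum_{i>N}(B_i-\delta)f_a(x_i)h(z_i)\Big| .
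\]
Condition on the records, the ciphertexts and $\mathcal H$, and let $\epsilon_i$ be independent uniform signs. By symmetrization and (F4), each maximum on the right has expectation at most
\[
2\,\E\max_{h\in\mathcal H}\Big|\sum_{i>N}\epsilon_iB_if_a(x_i)h(z_i)\Big|
\le2\,\E\sqrt{2\ln(2^{N+1})\textstyle\sum_iB_i}\le4\sqrt{\delta nN}.
\]
Combining this with~\eqref{eq:scoreA} and Lemma~\ref{lem:false},
\[
\E\max_{D\in\mathcal L}\Big|\Score(D)-\delta\sum_{i>N}t_i(D)\Big|
\le\Delta:=\frac{48rN}{\kappa^2}+2N+\kappa\delta n+4\sqrt{\delta nN}.
\]

\textbf{Step 4: comparison with $D^*$.}
Since $\Score(\hat D)\ge\Score(D^*)$, we get
\[
\E\sum_{i>N}t_i(\hat D)\ge\E\sum_{i>N}t_i(D^*)-\frac{2\Delta}{\delta}.
\]
Use~\eqref{eq:good}, and charge error $1$ to the seeds and to the event of a collision. The signature error is at most
\[
\eta+\frac{48rN}{\kappa^2\delta n}+\frac{2N}{\delta n}+\kappa+4\sqrt{\frac N{\delta n}}+\frac Nn+\frac{n^2}M .
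\]
For $C$ large enough, each of the last six terms is at most $\xi/6$.
\end{proof}

\subsection{Proof of the labeled case}\label{sec:label}

Now the features have law exactly $\mu$, and the adversary has one label bit per record. A linear labeling rule would not identify a decoder, since it has too many symmetries. A completely random rule would not either, since even $D^*$ makes mistakes. We use a random polynomial of constant degree. It tolerates small mistakes, yet its values at polynomially many random records are nearly independent.

Let $d$ be odd, and let $g$ be a standard Gaussian vector in $(\R^k)^{\otimes d}$. Put
\[
\Phi(s)=k^{-d/2}s^{\otimes d},\qquad\psi(s)=\langle g,\Phi(s)\rangle,\qquad y=\sign\psi(S(x)).
\]
Each $\Phi(s)$ is a unit vector, and $\langle\Phi(s),\Phi(s')\rangle=(s\cdot s')^d$.

\begin{theorem}\label{thm:label}
Let $\xi\in(0,1)$ and $\kappa=\sqrt{12\ln(n)/m}$, and suppose that
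\[
n\ge\frac{CkN}{\xi^2},\qquad n^2\kappa^d\le\frac\xi C .
\]
There is an adversary who, given $g$ and $n$ labeled ciphertexts of records from $\mu$, has signature error at most $6d\eta+\xi$ on average over $g$.
\end{theorem}

\begin{proof}
Let $\tau(t)=\max\{-1,\min\{t,1\}\}$, and define
\[
\Score(D)=\sum_{j>N}y_j\,\tau\big(\psi(D(z_j))\big).
\]
For $t\in[-1,1]$ let $F(t)=\E\min\{t_+|\zeta|,1\}$, where $\zeta\sim\mathcal N(0,1)$ and $t_+=\max\{t,0\}$. The function $\tau$ is nondecreasing, $1$-Lipschitz and bounded by $1$. So for every $w\in\R$,
\begin{equation}\label{eq:shift}
\E[\sign(\zeta)\,\tau(t\zeta+w)]=\tfrac12\E\big[\tau(w+t|\zeta|)-\tau(w-t|\zeta|)\big]\le F(t).
\end{equation}
Also $F(1)-F(t)\ge(1-t_+)\,\E[|\zeta|\mathbf 1\{|\zeta|\le1\}]\ge0.31(1-t_+)$. As $d$ is odd, $1-(t^d)_+\ge(1-t)/2$. Hence
\begin{equation}\label{eq:gap}
F(1)-F(t^d)\ge0.31\cdot\frac{1-t}2 .
\end{equation}

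\textbf{Step 1: the labels are nearly independent coins.}
Let $\mathcal E$ be the event that $|S(x_i)\cdot S(x_j)|\le\kappa$ for all distinct $i,j\le n$. By~\eqref{eq:tail}, it fails with probability at most $n^{-4}$. Encryption ignores the labels, so $g$ is independent of the features, the ciphertexts and $\mathcal L$. Condition on all of these, and assume $\mathcal E$.

Let $V$ be the matrix with columns $v_i=\Phi(S(x_i))$, and let $\Gamma=V^\top V$. Then $\|\Gamma-I\|_{\op}\le n\kappa^d<1$. The columns $e_1,\dots,e_n$ of $V\Gamma^{-1/2}$ are orthonormal, and
\[
\|v_i-e_i\|\le\|\Gamma^{1/2}-I\|_{\op}\le n\kappa^d .
\]
The variables $\zeta_i=\langle g,e_i\rangle$ are i.i.d.\ standard Gaussians. Put $\sigma_i=\sign\zeta_i$. The probability that $y_i\ne\sigma_i$ is the angle between $v_i$ and $e_i$ divided by $\pi$. Thus
\begin{equation}\label{eq:coins}
\Prb[y_i\ne\sigma_i]\le\tfrac12\|v_i-e_i\|\le\tfrac12n\kappa^d .
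\end{equation}

\textbf{Step 2: an upper bound for all decoders.}
Apply Lemma~\ref{lem:false} to the target pairs. This is allowed because $2n^2\le n^3=e^{m\kappa^2/4}$. Before the conditioning of Step~1, it gives $\E b\le2kN/\ln n\le2kN$.

Fix $D$, write $t_j=t_j(D)$, and let $J$ be the set of targets that are not bad for $D$. For distinct $i,j\in J$ we have $|\langle\Phi(D(z_j)),v_i\rangle|\le\kappa^d$, while $\langle\Phi(D(z_j)),v_j\rangle=t_j^d$. So for all $i,j\in J$,
\[
\big|\langle\Phi(D(z_j)),e_i\rangle-t_j^d\,\mathbf 1\{i=j\}\big|\le2n\kappa^d .
\]
For $j\in J$ define
\[
w_j=\psi(D(z_j))-\sum_{i\in J}\langle\Phi(D(z_j)),e_i\rangle\,\zeta_i .
\]
These variables depend only on the component of $g$ orthogonal to $\{e_i:i\in J\}$. They may be strongly dependent on one another, but they are jointly independent of $(\zeta_i)_{i\in J}$. Moreover,
\begin{equation}\label{eq:approx}
\big|\psi(D(z_j))-t_j^d\zeta_j-w_j\big|\le2n\kappa^d\sum_{i\le n}|\zeta_i| .
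\end{equation}
Set
\[
M_D=\sum_{j\in J}\Big(\sigma_j\,\tau(t_j^d\zeta_j+w_j)-F(t_j^d)\Big).
\]
Given $(w_j)_{j\in J}$, the summands are independent. Each lies in an interval of length $2$ and has nonpositive mean by~\eqref{eq:shift}. Hoeffding's lemma gives $\E e^{\lambda M_D}\le e^{\lambda^2n/2}$ for $\lambda>0$. By (F4), $\E\max_DM_D\le\sqrt{2nkN}$.

Since $F\ge0$, \eqref{eq:approx} implies that for every $D\in\mathcal L$,
\[
\Score(D)-\sum_{j>N}F(t_j(D)^d)\le M_D+b+2\,\#\{i:y_i\ne\sigma_i\}+2n^2\kappa^d\sum_{i\le n}|\zeta_i| .
\]
The last three terms do not depend on $D$. Outside $\mathcal E$, the left side is at most $n$. Taking expectations over everything and using~\eqref{eq:coins},
\begin{equation}\label{eq:upper}
\E\,\Score(\hat D)\le\E\sum_{j>N}F(t_j(\hat D)^d)+\Delta,\qquad
\Delta:=\sqrt{2nkN}+2kN+3n^3\kappa^d+1 .
\end{equation}

\textbf{Step 3: a lower bound for $D^*$.}
If $\zeta,\zeta'$ are jointly Gaussian standard variables with correlation $\rho$, then
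\[
F(1)-\E[\sign(\zeta)\tau(\zeta')]
=\E[(\sign\zeta'-\sign\zeta)\,\tau(\zeta')]
\le\E[(\sign\zeta'-\sign\zeta)\,\zeta']=\sqrt{2/\pi}\,(1-\rho).
\]
The decoder $D^*$ does not depend on $g$. So this applies to $\zeta=\psi(S(x_j))$ and $\zeta'=\psi(D^*(z_j))$, with $\rho=t_j(D^*)^d$. Using $1-t^d\le d(1-t)$ and~\eqref{eq:good}, we obtain
\[
\E\,\Score(D^*)\ge(n-N)F(1)-1.6\,d\eta n .
\]

\textbf{Step 4: comparison.}
Since $\Score(\hat D)\ge\Score(D^*)$, the last bound together with~\eqref{eq:upper} and~\eqref{eq:gap} gives
\[
0.31\,\E\sum_{j>N}\frac{1-t_j(\hat D)}2\le1.6\,d\eta n+\Delta .
\]
So the signature error is at most $6d\eta+4\Delta/n+N/n$. For $C$ large enough, the last two terms sum to at most $\xi$.
\end{proof}

\subsection{Completing the proof}\label{sec:finish}

It remains to turn an approximate signature into an approximate record.

\begin{lemma}\label{lem:convert}
For every $r\ge1$ there is a signature $S$ under $\gamma$, made of $rm$ halfspaces, and a map $\hat u$ from $\{\pm1\}^{rm}$ to unit vectors with the following property. For any jointly distributed $x\sim\gamma$ and $\hat s$,
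\[
\E\big[1-\langle\hat u(\hat s),x/\|x\|\rangle\big]\le26\,\E\,d_H(\hat s,S(x))+4/r .
\]
\end{lemma}

\begin{proof}
Let $\omega$ be the mean $\ell_1$ norm of a uniform unit vector. Then $\omega=\E\|x\|_1/\E\|x\|\ge\sqrt{2m/\pi}$. Given orthogonal matrices $W_1,\dots,W_r$, let the $a$-th block of $S(x)$ be $\sign(W_a^\top x)$. Put
\[
\Lambda(s)=\frac1{r\omega}\sum_{a=1}^rW_as^{(a)},
\]
where $s^{(a)}$ is the $a$-th block of $s$. Write $u=x/\|x\|$. For $W\sim\Haar$, the vector $W\sign(W^\top u)$ has norm $\sqrt m$ and, by symmetry, mean $\omega u$. With independent uniform $W_a$ we therefore have $\E\|\Lambda(S(x))-u\|^2=(m/\omega^2-1)/r\le1/r$. Fix matrices for which this bound holds on average over $x$ alone.

By convexity, $\|\Lambda(s)-\Lambda(s')\|^2\le\|s-s'\|^2/(r\omega^2)\le2\pi\,d_H(s,s')$. Hence
\[
\E\|\Lambda(\hat s)-u\|^2\le4\pi\,\E\,d_H(\hat s,S(x))+2/r .
\]
Let $\hat u(s)$ be the direction of $\Lambda(s)$, chosen arbitrarily if $\Lambda(s)=0$. Let $\theta$ be the angle between $\hat u(\hat s)$ and $u$. Then $\|\Lambda(\hat s)-u\|^2$ is at least $\sin^2\theta$ if $\theta\le\pi/2$, and at least $1$ otherwise. In both cases $1-\cos\theta\le2\|\Lambda(\hat s)-u\|^2$, and $8\pi<26$.
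\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Use the signature of Lemma~\ref{lem:convert} with $r=\lceil1/\eta\rceil$, and set $\xi=\eta$. By monotonicity it suffices to treat $n=\lceil CN/(\eta^5\alpha)\rceil$, which is $O_\eta(m^{2p})$. Define the \emph{loss} of an attack as one minus its expected average cosine similarity. The loss is nonnegative.

For $\mathcal P_{\mathrm{TV}}(\delta)$, take $M=\lceil6n^2/\eta\rceil$. Theorem~\ref{thm:flow} applies for large $m$. On average over the pool, each record has law $\gamma$. So Lemma~\ref{lem:convert} bounds the average loss by $26\cdot2\eta+4\eta=56\eta$. Some pool has loss at most this value, and its distribution~\eqref{eq:pool} lies in $\mathcal P_{\mathrm{TV}}(\delta)$.

For $\mathcal P_{\mathrm{KL}}(\varepsilon)$, do the same with $\delta=\varepsilon/(2k)=\alpha/(2r)$. By~\eqref{eq:poolkl} and Markov's inequality, $\KL(G\|\gamma)\le\varepsilon$ with probability at least $1/2$. So some pool with this property has loss at most $112\eta$.

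For $\mathcal P_{\mathrm{lab}}$, take $d=8p+1$. Then $n^2\kappa^d\le m^{-1/2+o(1)}$, so Theorem~\ref{thm:label} applies for large $m$. By Lemma~\ref{lem:convert}, some $g$ has loss at most $26(6d+1)\eta+4\eta\le Cp\eta$.
\end{proof}

In the two unlabeled cases the loss does not depend on $p$, and the same proof works whenever $N/\alpha\le e^{c\eta^2m}$.

\section{Applications}\label{sec:app}

\subsection{Supervised secure model training}\label{sec:supervised}

For labeled data, Wu, Du and Yuan use a separate flow and key for each class. Theorem~\ref{thm:rot} applies to that method class by class. However, the method needs the label of a test point in order to encrypt it. Our results show that one flow and one key already give all three of their properties.

Take a perfect flow, binary labels and $R=1$. Any concept class closed under orthogonal maps has the same sample complexity on ciphertexts as on plaintexts. If that sample complexity is $o(m^2)$, then the training set has reconstruction score $o(1)$ by Theorem~\ref{thm:rot}. For halfspace labels, the law of the view does not depend on the normal vector $w$. So on unencrypted inputs the trained model has error exactly $1/2$, on average over $w$ and $-w$.

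Security in this range is not limited to cosine similarity. A ciphertext reveals the norm of its record, and the label is public. The next bound controls all remaining information about the record.

\begin{proposition}\label{prop:leak}
Suppose $\KL(G\|\gamma)\le\varepsilon$, the labels take at most $L$ values, and $\E[u_1u_1^\top]\preceq(\lambda/m)I$. Under $\Rot_R$,
\[
I\big(x_1;\mathrm{view}\ \big|\ \|x_1\|,y_1\big)\le\frac{2\lambda n(\varepsilon+\ln L)}{Rm}.
\]
\end{proposition}

\begin{proof}
Let $\sigma$ be the uniform measure on the unit sphere. We use the following result of Barthe et al.~\cite[Proposition~9]{bclm}. If unit vectors $v_i$ and weights $c_i>0$ satisfy $\sum_ic_iv_iv_i^\top\preceq I$, then all nonnegative functions $\varphi_i$ on the sphere satisfy
\[
\int_{SO(m)}\prod_i\varphi_i(Av_i)^{c_i/2}\,dA\le\prod_i\Big(\int\varphi_i\,d\sigma\Big)^{c_i/2}.
\]
Reflecting all the $v_i$ gives the same bound on the other component of $O(m)$, and hence on $O(m)$.

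Let $\nu$ be a distribution on $O(m)$ with $\KL(\nu\|\Haar)<\infty$. Let $H_\nu(v)$ be the relative entropy, with respect to $\sigma$, of the law of $Av$ under $\nu$. Take $\varphi_i$ to be the density of $Av_i$. Then (F1) gives $\sum_ic_iH_\nu(v_i)\le2\KL(\nu\|\Haar)$. Now let $v_1,\dots,v_t$ be independent copies of $u_1$, with all weights equal to $\|\sum_iv_iv_i^\top\|_{\op}^{-1}$. As $t\to\infty$, the law of large numbers yields
\[
\E H_\nu(u_1)\le\frac{2\lambda}m\KL(\nu\|\Haar).
\]

Condition on the indices, and let $A$ be the matrix used for the first record. Let $\mathcal V$ be the rest of the view, and let $\nu$ be the posterior of $A$ given $\mathcal V$. The pair $(x_1,y_1)$ is independent of $(A,\mathcal V)$. By (F2), the information to be bounded is
\[
I\big(u_1;Au_1\ \big|\ \|x_1\|,y_1,\mathcal V\big)\le\E H_\nu(u_1)\le\frac{2\lambda}m\,I(A;\mathcal V).
\]
On average, fewer than $n/R$ other records use $A$. Lemma~\ref{lem:info} completes the proof.
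\end{proof}

A perfect flow has $\lambda=1$ and $\varepsilon=0$. With binary labels and $R=1$, each record therefore leaks at most $2n/m$ bits beyond its norm and label. The $\lfloor m/\eta\rfloor$ records that suffice to learn a halfspace to error $\eta$ leak at most $2/\eta$ bits each, in every dimension.

\subsection{Decryption before learning}

One would like a single scheme under which every classifier of polynomial size can be trained before the data are exposed. No such scheme exists.

\begin{corollary}
Fix $p$ and $\eta$ as in Theorem~\ref{thm:main}, and let $m$ be large. Consider a scheme with $(N,\eta)$-integrity, where $N\le m^p$. Label Gaussian records by the random rule of Section~\ref{sec:label}, with $d=8p+1$ and the signature used in the proof of Theorem~\ref{thm:main}(a). There is $n=O_\eta(mN)$ for which both statements below hold on average over $g$.
\begin{itemize}
\item The strong adversary has reconstruction score at least $1-Cp\eta$.
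\item Every learner that is not given $g$ has error at least $1/2-o(1)$ after $n-1$ labeled examples, even if it sees the plaintexts.
\end{itemize}
\end{corollary}

\begin{proof}
The first statement was shown in the proof of Theorem~\ref{thm:main}(a), which did not use the lower bound on $N$. For the second, use Step~1 in the proof of Theorem~\ref{thm:label}. Except with probability $n^{-4}+n^2\kappa^d/2=o(1)$, the $n$ labels equal independent uniform signs that are also independent of the features and ciphertexts. The last of these signs cannot be predicted from the others.
\end{proof}

\subsection{Unlabeled data and prediction queries}

A provider might hope to test its flow and release more data if the test passes. The defect~\eqref{eq:pool} escapes every such test. On average over the pool, $t$ records from $G$ are within total variation distance $t^2/M$ of a Gaussian sample. Theorem~\ref{thm:flow} allows $M$ to be exponential in $m$.

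Protecting the training phase does not remove the problem either. Suppose training is done by any means, including multi-party computation or a label-dependent encoding. Suppose it yields a model that belongs to a public family of size $2^N$ and runs on $\Enc_K(x)$, and that it reaches error $\eta$ on halfspaces under $\gamma$. Our proofs use the seeds only to produce $\mathcal H$ and a decoder satisfying~\eqref{eq:good}. We may take $\mathcal H$ to be the public family instead. Theorem~\ref{thm:flow} then applies to the stream of encrypted prediction queries, with $N$ equal to the model size in bits.

\section{Conclusion}

Against a strong adversary, the sample complexity of learning limits the number of records that a learnable encryption can protect. A longer key or a nonlinear encoder cannot lift this limit, and secret rotations reach it up to constant factors.

Our attacks take exponential time and use specially constructed distributions, as the threat model permits. They are not practical attacks on a given data set. It would be interesting to know the optimal trade-off for efficient adversaries and for keys that depend on the records being encrypted, and to find the sharp dependence on $\eta$.

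\end{document}
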